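# On the Ricci Curvature of the Fisher Metric of Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every convex polytope inherits a Fisher metric from the exponential family on its vertices. We ask whether the polytopes of stochastic matrices can be recognized among all polytopes by the curvature of this metric, and we obtain three classifications. First, the Ricci curvature is bounded below if and only if the polytope is simple and its two-dimensional faces are equal-area polygons. Second, the metric is Einstein if and only if the polytope is affinely equivalent to the polytope of $k\times m$ stochastic matrices for some $k$ and $m$. Third, the Ricci curvature is non-negative if and only if the polytope is a product of simplices. For every other polytope, its infimum is at most $-(1+\sqrt5)/8$. This constant is optimal in every dimension $d\ge2$, and we determine all cases of equality. As an application, a hierarchical log-linear model has Ricci curvature bounded below exactly when its maximal interaction sets are disjoint.

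## 1 Introduction

The Fisher metric underlies natural gradient learning [1], and its curvature measures how far a statistical model is from being Euclidean. The probability simplex has constant curvature $1/4$. Montúfar, Rauh and Ay [10] define a Fisher metric on an arbitrary polytope by identifying its interior with the exponential family on its vertices. They characterize this construction by an invariance principle. On the conditional polytope $\Delta_{m-1}^k$ of $k\times m$ stochastic matrices, it gives the product of $k$ Fisher simplices.

In particular, conditional polytopes are non-negatively curved Einstein manifolds. The results of [10] single out a metric on a given polytope. In this paper, we ask the reverse question: *does the curvature of this metric single out the conditional polytopes among all polytopes?*

For general exponential families, few restrictions on the curvature are known. Cortés Oyarce and Petrache [5] show that every real number is a sectional curvature of some finitely supported family, and they bound the curvature at a point in terms of the skewness at that point. Their bounds degenerate at the boundary of a polytope, where the skewness diverges. Peng and Zhang [11] construct special two-dimensional Einstein families and name higher dimensions as an open problem. Rodríguez [12] studies the scalar curvature of binary Bayesian networks.

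Products of simplices also appear in toric geometry. Wiemeler [14] and Yu and Masuda [15] relate their combinatorial type to non-negative sectional curvature of associated closed manifolds. Here we assume only a Ricci bound, the polytope need not be simple, and we determine its affine type. Arezzo, Loi and Zuddas [3] study projectively induced Kähler–Einstein metrics on toric manifolds. That problem is analogous to ours, but it concerns a manifold of twice the dimension and a different equation.

In the first part, we express the Ricci tensor through a random simplex spanned by vertices of the polytope. This expression has explicit limits at the boundary. We use them to show that either all sectional curvatures are bounded or the Ricci curvature is unbounded below, and that an elementary condition on the polytope decides between the two cases (Theorem 8).

In the second part, we evaluate the Ricci tensor along the edges. This shows that the Einstein condition characterizes the conditional polytopes (Theorem 10).

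In the third part, we compare adjacent edges and obtain a gap that does not depend on the dimension (Theorem 11). No polytope has infimal Ricci curvature strictly between $-(1+\sqrt5)/8$ and $0$. The extremal example is the regular pentagon.

Section 2 fixes the notation, and Section 3 derives the formula for the Ricci tensor. Section 4 treats bounded curvature. Section 5 contains the characterizations of conditional polytopes and of products of simplices. Section 6 applies the results to hierarchical models, and Section 7 concludes. Two longer proofs are given in Appendices A and B.

## 2 Preliminaries

Let $P\subset\mathbb R^d$ be a polytope of dimension $d\ge1$ with vertex set $A$, and let $\nu\colon A\to(0,\infty)$ be a weight function. Denote by $V$ the space of affine functions on $\mathbb R^d$, which we also regard as functions on $A$. The exponential family $\mathcal E_{P,\nu}$ consists of the probability distributions $p\propto\nu e^{\theta}$ on $A$ with $\theta\in V$. Its tangent vectors are the elements of $V$ modulo constants, and its Fisher metric is:
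$$g_p(X,Y)=\operatorname{cov}_p(X,Y).$$
The moment map $p\mapsto\sum_ap(a)a$ is a diffeomorphism onto the interior of $P$, and it transports $g$ to the *Fisher metric of $(P,\nu)$*. The *Fisher metric of $P$*, as defined in [10], is the case $\nu=1$. Subsets of $A$ always carry the restricted weights.

The construction is affinely invariant, and we identify affinely equivalent polytopes. The Fisher metric of a Cartesian product is the product of the Fisher metrics [10, Section 5.3]. A vertex is *simple* if it lies on exactly $d$ edges, and $P$ is simple if all its vertices are. In a simple polytope, any $j$ edges at a vertex span a $j$-dimensional face.

Let $C_{ijk}$ be the third joint cumulants of affine coordinates $x_1,\dots,x_d$. Since $g$ is the Hessian of the log-partition function, its curvature tensor is [2, 13]:
$$R_{ijkl}=\frac14\sum_{m,n}g^{mn}\,(C_{ikm}C_{jln}-C_{ilm}C_{jkn}).\tag{1}$$
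Our sign convention makes $R(X,Y,Y,X)$ non-negative on spheres.

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(p)$, and $f^\perp$ for the component of $f$ orthogonal to $V$. For centered $X,Y$, the projection of $XY$ to $V$ is the constant $g(X,Y)$ plus the vector dual to $C(X,Y,\cdot)$. Since $\|XY\|^2=\langle X^2,Y^2\rangle$, Equation (1) gives:
$$4R(X,Y,Y,X)=g(X,X)g(Y,Y)-g(X,Y)^2-\|(XY)^\perp\|^2+\langle(X^2)^\perp,(Y^2)^\perp\rangle.\tag{2}$$
Neither side changes when constants are added to $X$ or $Y$.

The metric is *Einstein* if its Ricci tensor is a constant multiple of $g$. We put:
$$\lambda(P,\nu)=\inf_{p,X}\frac{\operatorname{Ric}_p(X,X)}{g_p(X,X)}\in[-\infty,\infty),\qquad\lambda(P)=\lambda(P,1).$$
Throughout, $\varphi=(1+\sqrt5)/2$, so that $\varphi^2-1=\varphi$ and $\varphi-1=1/\varphi$.

## 3 The Ricci Tensor and Random Bases

A *basis* is a set $B\subseteq A$ of $d+1$ affinely independent vertices. For a function $f$ on $A$, let $f_B=\sum_{b\in B}f(b)$, and let $I_Bf\in V$ be the affine function that agrees with $f$ on $B$. Each $p\in\mathcal E_{P,\nu}$ defines a probability distribution on the bases:
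$$\omega_p(B)\propto\operatorname{vol}(\operatorname{conv}B)^2\prod_{b\in B}p(b).$$
For any distribution $\omega$ on the bases and any $X\in V$, define:
$$W_\omega(X)=\operatorname{var}_\omega(X_B)-\mathbb E_\omega\big[(X^2-L_\omega)_B\big],\qquad L_\omega=\sum_B\omega(B)\,I_B(X^2).$$
For fixed $X$, this is a polynomial in $\omega$.

**Proposition 1.** *For all $p\in\mathcal E_{P,\nu}$ and $X\in V$:*
$$4\operatorname{Ric}_p(X,X)=(d-1)\operatorname{var}_p(X)-W_{\omega_p}(X).$$

The proof combines two classical facts, whose short derivations we include. These are the first two cumulants of a determinantal measure [9] and Jacobi's representation of least squares as an average of interpolations [4].

*Proof.* Let $E_0=1,E_1,\dots,E_d$ be an orthonormal basis of $V$ in $L^2(p)$. We sum Equation (2) over $Y=E_1,\dots,E_d$. Since $E_0$ contributes nothing to the last two terms, we get:
$$4\operatorname{Ric}_p(X,X)=(d-1)\operatorname{var}_p(X)-\sum_{k=0}^d\|(XE_k)^\perp\|^2+\sum_{k=0}^d\langle(X^2)^\perp,E_k^2\rangle.$$
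Let $U$ be the matrix with entries $U_{ak}=\sqrt{p(a)}E_k(a)$, and $U_B$ its submatrix with rows in $B$. The Cauchy–Binet formula gives $\omega_p(B)=\det(U_B)^2$ and:
$$\mathbb E_{\omega_p}\big[e^{sf_B}\big]=\det\big(U^\top\operatorname{diag}(e^{sf})\,U\big).$$
The first two logarithmic derivatives at $s=0$ are:
$$\mathbb E_{\omega_p}[f_B]=\sum_k\langle f,E_k^2\rangle,\qquad\operatorname{var}_{\omega_p}(f_B)=\sum_k\|(fE_k)^\perp\|^2.$$

It remains to show that $(X^2)^\perp=X^2-L_{\omega_p}$. Let $U'$ arise from $U$ by replacing column $k$ with $\sqrt p\,f$. By Cramer's rule, the coefficient of $E_k$ in $I_Bf$ is $\det U'_B/\det U_B$. Its mean under $\omega_p$ is $\det(U^\top U')=\langle f,E_k\rangle$. Hence the mean of $I_Bf$ is the orthogonal projection of $f$ to $V$. ∎

It will be convenient to work with:
$$\kappa(P,\nu):=\sup_{p,X}\frac{W_{\omega_p}(X)}{\operatorname{var}_p(X)}=d-1-4\lambda(P,\nu).$$
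Given $\ell\in V$, call a basis *$\ell$-minimal* if it minimizes $\ell_B$. Let $\omega_p^\ell$ be $\omega_p$ conditioned on the $\ell$-minimal bases. Similarly, let $p^\ell$ be $p$ conditioned on the vertices that minimize $\ell$.

**Lemma 2.** *If $\kappa=\kappa(P,\nu)$ is finite, then for all $p$, $\ell$ and $X$:*
$$W_{\omega_p^\ell}(X)\le\kappa\operatorname{var}_{p^\ell}(X).$$
*If the metric is Einstein, then equality holds.*

*Proof.* The distributions $p_t\propto pe^{-t\ell}$ belong to $\mathcal E_{P,\nu}$. As $t\to\infty$, we have $p_t\to p^\ell$ and $\omega_{p_t}\to\omega_p^\ell$. Both statements follow by continuity. ∎

In particular, $\kappa=\infty$ whenever $\ell$ is minimized at a single vertex and $W_{\omega_p^\ell}(X)>0$. The next lemma evaluates most of the limits that we need.

**Lemma 3.** *Let $H=\{h=0\}$ be a hyperplane, where $h\in V$, and let $S\subseteq A\cap H$ and $T\subseteq A\setminus H$. Suppose that the $\ell$-minimal bases are exactly the sets $B'\cup\{z\}$, where $B'\subseteq S$ is an affine basis of $H$ and $z\in T$. Let $\omega'$ be the distribution on the bases of $\operatorname{conv}S$ defined by $p(\cdot\,|\,S)$, and let $q\propto h^2p$ on $T$. Then:*
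$$W_{\omega_p^\ell}(X)=W_{\omega'}(X|_H)+\operatorname{var}_q(X)-\operatorname{cov}_q\Big(h,\frac{X^2-L}{h}\Big),$$
*where $L\in V$ is any extension of the affine function $L_{\omega'}$ on $H$.*

*Proof.* The volume of $\operatorname{conv}(B'\cup\{z\})$ is proportional to $|h(z)|\operatorname{vol}(\operatorname{conv}B')$. Hence, under $\omega=\omega_p^\ell$, the parts $B'$ and $z$ are independent with distributions $\omega'$ and $q$. This gives $\operatorname{var}_\omega(X_B)=\operatorname{var}_{\omega'}(X_{B'})+\operatorname{var}_q(X)$.

Put $r=X^2-L$. For fixed $z$, the mean of $I_{B'\cup\{z\}}(X^2)$ agrees with $L$ on $H$ and with $X^2$ at $z$. It therefore equals $L+h\cdot r(z)/h(z)$. Averaging over $z$ gives $X^2-L_\omega=r-h\,\mathbb E_q[r/h]$. This function equals $X^2-L_{\omega'}$ on $H$, and its mean under $q$ is $\operatorname{cov}_q(h,r/h)$. ∎

**Corollary 4.** *Every face $F$ of positive dimension satisfies $\kappa(F,\nu)\le\kappa(P,\nu)$.*

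*Proof.* It suffices to consider a facet $F=P\cap\{h=0\}$, where $h\ge0$ on $P$. Lemma 3 applies with $\ell=h$, with $S=A\cap F$, and with $T$ the set of vertices at which $h$ takes its smallest positive value. Since $h$ is constant on $T$, we get $W_{\omega_p^\ell}(X)\ge W_{\omega'}(X|_H)$. Every member of $\mathcal E_{F,\nu}$ has the form $p^\ell$, so Lemma 2 gives the claim. ∎

## 4 Polytopes of Bounded Curvature

### 4.1 Equal-Area Polytopes

**Definition 5.** A convex polygon is an *equal-area polygon* if all triangles formed by three consecutive vertices have the same area. An *equal-area polytope* is a simple polytope all of whose 2-faces are equal-area polygons.

Equal-area polygons have been studied in [7] and, as discrete curves of affine differential geometry, in [6]. Examples of equal-area polytopes are the products of simplices and all simple polytopes with regular 2-faces, such as the regular dodecahedron and the standard permutohedra.

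Let $Q$ be an equal-area polygon with vertices $v_i$ in cyclic order, and let $e=[v_i,v_{i+1}]$. The vertices $v_{i-1}$ and $v_{i+2}$ have the same height over $e$. Hence there is a number $\tau(e,Q)\ge0$ with:
$$v_{i+2}-v_{i-1}=\tau(e,Q)\,(v_{i+1}-v_i).$$
We put $c(e,Q)=\tau(e,Q)-1$. The edge vectors $f_i=v_{i+1}-v_i$ then satisfy $f_{i-1}+f_{i+1}=c(e,Q)f_i$.

**Lemma 6.** *Let $\alpha$ and $\beta$ be the values of $c(\cdot,Q)$ on two adjacent edges of an equal-area $n$-gon $Q$.*

- *If $n=3$, then $\alpha=\beta=-1$.*
- *If $n=4$, then $\alpha=\beta=0$, and $Q$ is a parallelogram.*
- *If $n=5$, then $\alpha=\beta=1/\varphi$, and $Q$ is affinely equivalent to the regular pentagon.*
- *If $n\ge6$, then $\alpha,\beta>0$ and $\alpha\beta\ge1$.*

*In particular, $\tau(e,Q)$ is either zero or at least one.*

*Proof.* Choose coordinates with $v_0=0$, $v_1=(1,0)$ and $v_{-1}=(0,1)$. Then $v_2=(1+\alpha,1)$ and $v_{-2}=(1,1+\beta)$. This settles the cases $n=3$ and $n=4$.

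Let $n\ge5$. The vertices $v_2,\dots,v_{n-2}$ lie in the open positive quadrant, and their slopes increase. The vertex $v_3$ is a multiple of $v_2-v_1=(\alpha,1)$, and $v_{n-3}$ is a multiple of $(1,\beta)$. Thus $\alpha,\beta>0$. If $n\ge6$, then $3\le n-3$, and comparing slopes gives $1/\alpha\le\beta$. If $n=5$, then $v_3=v_{-2}$ and $v_{n-3}=v_2$, so $\alpha(1+\beta)=1=\beta(1+\alpha)$. Hence $\alpha=\beta=1/\varphi$, which determines all five vertices. ∎

At a vertex of a simple polytope, we use *edge coordinates* $x_1,\dots,x_d$, in which the vertex is $0$ and its neighbors are the unit vectors $e_1,\dots,e_d$. Let $Q_{ij}$ be the 2-face containing $0$, $e_i$ and $e_j$. For an equal-area polytope, put $c_{ij}=c([0,e_i],Q_{ij})$ for $i\ne j$, and $c_{ii}=-1$.

**Lemma 7.** *Let $P$ be an equal-area polytope, written in edge coordinates at any vertex.*

1. *Every coordinate of every vertex is either zero or at least one.*
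2. *The condition $c_{ij}=-1$ defines an equivalence relation $i\sim j$. If $i\sim i'$, then $c_{ij}=c_{i'j}$ for all $j$.*
3. *If every 2-face has at most four vertices, then $P$ is a product of simplices, with one factor for each equivalence class.*

The third statement is an affine version of a known combinatorial fact [14, 15].

*Proof.* (1) Each vertex $u$ of the facet $F=P\cap\{x_i=0\}$ has exactly one neighbor $u'$ outside $F$. If $u$ and $w$ are adjacent in $F$, then $u',u,w,w'$ are consecutive vertices of a 2-face, possibly with $u'=w'$. Hence $x_i(u')=x_i(w')$. The graph of $F$ is connected, so $x_i(u')=1$ for all $u$. Every vertex outside $F$ is joined to $F$ by an edge path along which $x_i$ decreases. It therefore has $x_i\ge1$.

(2) The neighbors of $e_i$ other than $0$ are the points $e_j+(1+c_{ij})e_i$ with $j\ne i$. Thus the unique facet that contains $e_i$ but not $0$ has the equation:
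$$\ell_i:=1+\sum_jc_{ij}x_j=0.$$
It contains $e_j$ exactly when $c_{ij}=-1$. By uniqueness, this happens exactly when $\ell_i=\ell_j$.

(3) Here $c_{ij}=0$ for $i\not\sim j$. The facet inequalities $x_i\ge0$ and $\ell_i\ge0$ therefore define a product of simplices $P'\supseteq P$. By (1), each vertex of $P$ is a $0/1$ vector and hence a vertex of $P'$. It thus lies on $d$ of the listed facets. Since $P$ is simple, it has no further facets, and $P=P'$. ∎

### 4.2 Curvature Characterization

**Theorem 8.** *Let $P$ be a polytope with arbitrary vertex weights $\nu$.*

- *If the Ricci curvature of the Fisher metric is bounded below, then $P$ is an equal-area polytope.*
- *Conversely, if $P$ is an equal-area polytope, then the sectional curvatures are bounded above and below.*

The proof is given in Appendix A. For example, the regular dodecahedron has bounded curvature. The Ricci curvature is unbounded below for the octahedron and for every quadrilateral other than a parallelogram.

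## 5 Curvature Characterizations of Conditional Polytopes

### 5.1 The Ricci Tensor along an Edge

For $\tau\ge0$ and $w>0$, let:
$$\sigma_{\tau,w}(s)=\frac{d^2}{ds^2}\log(1+we^{\tau s})=\frac{\tau^2we^{\tau s}}{(1+we^{\tau s})^2}.$$
This is the variance of a random variable that takes the values $0$ and $\tau$ with odds $1:we^{\tau s}$.

**Lemma 9.** *Let $e=[0,e_1]$ be an edge of an equal-area polytope, written in edge coordinates. Put $\tau_j=\tau(e,Q_{1j})$, $w=\nu(e_1)/\nu(0)$ and $w_j=\nu(e_j+\tau_je_1)/\nu(e_j)$. Then:*
$$\sum_{j=2}^d\sigma_{\tau_j,w_j}(s)\le\kappa(P,\nu)\,\sigma_{1,w}(s),\quad\text{for all }s\in\mathbb R.\tag{3}$$
*If the metric is Einstein, then equality holds.*

*Proof.* We apply Lemma 2 with $X=x_1$, $p\propto\nu e^{sx_1}$ and $\ell=x_2+\dots+x_d$. The function $\ell$ vanishes only at the vertices $0$ and $e_1$, so $\operatorname{var}_{p^\ell}(X)=\sigma_{1,w}(s)$.

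By Lemma 7(1), all other vertices have $\ell\ge1$, and those with $\ell=1$ lie on the line $x_j=1$ of some face $Q_{1j}$. They form the sets $T_j=\{e_j,e_j+\tau_je_1\}$. Hence the $\ell$-minimal bases are the sets $B=\{0,e_1,z_2,\dots,z_d\}$ with $z_j\in T_j$. They all have the same volume, so the $z_j$ are independent under $\omega=\omega_p^\ell$, with distributions $p(\cdot\,|\,T_j)$. Therefore, $\operatorname{var}_\omega(X_B)$ is the left-hand side of Equation (3).

Moreover, $I_B(X^2)=x_1+\sum_j(X^2-X)(z_j)\,x_j$. Thus $X^2-L_\omega$ vanishes at $0$ and $e_1$ and has mean zero on each $T_j$. It follows that $W_\omega(X)=\operatorname{var}_\omega(X_B)$. ∎

### 5.2 Einstein Metrics

**Theorem 10.**

- *If the Fisher metric of $(P,\nu)$ is Einstein, then $P$ is affinely equivalent to $\Delta_{m-1}^k$ for some $k\ge1$ and $m\ge2$. Moreover, $\log\nu\in V$, so the metric is the product Fisher metric.*
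- *Conversely, the Fisher metric of $\Delta_{m-1}^k$ satisfies $\operatorname{Ric}=\frac{m-2}4\,g$.*

*Proof.* The simplex $\Delta_{m-1}$ has constant curvature $1/4$ and hence Ricci curvature $(m-2)/4$. This gives the second statement.

Suppose that the metric is Einstein. By Theorem 8, $P$ is an equal-area polytope, so Equation (3) holds with equality for every edge. Both sides are meromorphic in $s$, and the equality extends to $\mathbb C$.

For $\tau>0$, the poles of $\sigma_{\tau,w}$ are the points $s_0=(-\log w+(2n+1)\pi\mathrm i)/\tau$ with $n\in\mathbb Z$. Each has principal part $-(s-s_0)^{-2}$, so poles of different summands cannot cancel. If $\tau_j>0$, it follows that for some $n\in\mathbb Z$:
$$\frac{-\log w_j+\pi\mathrm i}{\tau_j}=-\log w+(2n+1)\pi\mathrm i.$$
Since $\tau_j\ge1$, this forces $\tau_j=1$ and $w_j=w$.

By Lemma 6, all 2-faces are triangles or parallelograms. By Lemma 7(3), $P$ is a product of simplices. The equations $w_j=w$ say that $\log\nu$ has equal increments along opposite sides of each parallelogram face. Thus the increment caused by changing one component of a vertex does not depend on its other components. Hence $\log\nu$ is a sum of functions of the individual components, and it belongs to $V$. Finally, a product of Fisher simplices is Einstein only if all factors have the same dimension. ∎

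### 5.3 Non-Negative Ricci Curvature and the Curvature Gap

**Theorem 11.**

- *If $P$ is a product of simplices, then its Fisher metric has non-negative sectional curvature.*
- *Conversely, if $P$ is not a product of simplices, then:*
$$\lambda(P)\le-\frac\varphi4,\qquad\text{and}\qquad\lambda(P,\nu)\le-\frac1{4\varphi}\quad\text{for all weights }\nu.$$
- *Moreover, $\lambda(P)=-\varphi/4$ if and only if $P$ is a product of one or more regular pentagons and any number of simplices.*

The bounds come from Lemma 9. Along an edge, each triangle makes a positive contribution to the Ricci curvature, and each face with at least five vertices makes, on average, a negative one. We have to show that triangles cannot compensate at all edges at once. Pentagons require a separate argument.

**Lemma 12.** *Let $Q$ be a pentagonal face of a three-dimensional equal-area polytope. Let $f_0,\dots,f_4$ be its edges in cyclic order, let $Q_i$ be the other face containing $f_i$, and put $\tau_i=\tau(f_i,Q_i)$. Then $\sum_i\tau_i\ge5$, with equality only if all $\tau_i=1$.*

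*Proof.* If no $\tau_i$ vanishes, this follows from Lemma 6. Suppose that $\tau_0=0$, so that $Q_0$ is a triangle. Let $e$ be the third edge at the common vertex of $f_0$ and $f_1$. Lemma 7(2) gives $c(e,Q_1)=c(f_0,Q)=1/\varphi$. By Lemma 6, either $\tau_1=\varphi$ or $\tau_1\ge1+\varphi=\varphi^2$. The same holds for $\tau_4$.

Now regard the $f_i$ as edge vectors. The outside neighbors of the vertices of $Q$ form a closed chain with steps $\tau_if_i$, so $\sum_i\tau_if_i=0$. Substituting $f_1=f_2/\varphi-f_3$ and $f_4=f_3/\varphi-f_2$ gives:
$$\tau_2=\tau_4-\tau_1/\varphi,\qquad\tau_3=\tau_1-\tau_4/\varphi.$$
If $\tau_1=\tau_4=\varphi$, then $\tau_2=1/\varphi$, which Lemma 6 excludes. Hence $\tau_1+\tau_4\ge\varphi+\varphi^2=\varphi^3$, and $\sum_i\tau_i\ge(2-1/\varphi)\varphi^3>5$. ∎

For the case of equality, we also need the following estimate, which is proved in Appendix B.

**Proposition 13.** *The Gaussian curvature of the Fisher metric of the regular pentagon is everywhere at least $-\varphi/4$.*

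*Proof of Theorem 11.* The first statement holds because the metric is a product of metrics of constant curvature $1/4$ and of intervals.

Suppose that $P$ is not a product of simplices. By Theorem 8, we may assume that it is an equal-area polytope. For an edge $e$ and $r\in\{1,2\}$, put:
$$\Sigma_r(e)=\sum_{Q\supset e}\big(\tau(e,Q)^r-1\big),$$
where $Q$ runs over the $d-1$ two-dimensional faces containing $e$. We have $\int_{\mathbb R}\sigma_{\tau,w}=\tau$ and $\sigma_{\tau,1}(0)=\tau^2/4$. Integrating Equation (3), or evaluating it at $s=0$ when $\nu=1$, yields:
$$-4\lambda(P,\nu)\ge\Sigma_1(e),\qquad-4\lambda(P)\ge\Sigma_2(e).$$
It therefore suffices to find, for each $r$, an edge with $\Sigma_r(e)\ge\varphi^r-1$.

*Step 1: $P$ has no pentagonal face.* By Lemma 7(3), some 2-face has at least six vertices. Write it as $Q_{i_0j_0}$ in edge coordinates, and let $I$ and $J$ be the equivalence classes of $i_0$ and $j_0$. These classes are distinct.

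By Lemma 6, $c_{ij}>0$ if and only if $c_{ji}>0$. Together with Lemma 7(2), this gives $c_{ij}>0$ for all $i\in I$ and $j\in J$. Let $\alpha$ be the minimum of $c_{ij}$ and $\beta$ the minimum of $c_{ji}$ over these pairs. Here $c_{ij}$ depends only on $j$, and $c_{ji}$ only on $i$, so one pair attains both minima. Its face has at least six vertices, and Lemma 6 gives $\alpha\beta\ge1$.

Put $a=(1+\alpha)^r-1$ and $b=(1+\beta)^r-1$. Then $ab\ge(2^r-1)^2$. Indeed, for $r=2$ we have $ab=\alpha\beta(4+2\alpha+2\beta+\alpha\beta)\ge9$. After exchanging $I$ and $J$ if necessary, we obtain $|J|\,a\ge(2^r-1)|I|$.

For $i\in I$, the edge $e=[0,e_i]$ lies in exactly $|I|-1$ triangles, and only triangles contribute negatively to $\Sigma_r(e)$. Therefore:
$$\Sigma_r(e)\ge|J|\,a-(|I|-1)\ge2^r-1>\varphi^r-1.$$

*Step 2: $P$ has a pentagonal face $Q$.* Let $f_0,\dots,f_4$ be its edges. The other 2-faces containing $f_i$ correspond bijectively to the 3-faces $G\supset Q$. Denoting the numbers of Lemma 12 for $G$ by $\tau_{G,i}$, we get:
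$$\frac15\sum_{i=0}^4\Sigma_r(f_i)=\varphi^r-1+\frac15\sum_G\sum_{i=0}^4(\tau_{G,i}^r-1)\ge\varphi^r-1.\tag{4}$$
The inequality follows from $\tau^r-1\ge r(\tau-1)$ and Lemma 12. This proves the second statement.

*Step 3: Equality.* The products in the third statement satisfy $\lambda\ge-\varphi/4$ by Proposition 13, and hence $\lambda=-\varphi/4$.

Conversely, suppose that $\lambda(P)=-\varphi/4$. By Step 1, $P$ has a pentagonal face. For each such face, Equation (4) with $r=2$ is an equality. By Lemma 12, every other 2-face that shares an edge with a pentagon is a parallelogram.

Choose edge coordinates in which $Q=Q_{12}$ is a pentagon. Going around $Q$, we see that the edges leaving $Q$ have the vectors $e_3,\dots,e_d$ at each of its five vertices. Since $P$ lies in the cone spanned by the edges at any vertex, we get $P\subseteq Q\times\mathbb R^{d-2}$. Also, the five sides of $Q+e_j$ are edges of $P$ for each $j\ge3$. Two adjacent ones span a 2-face, which must then equal $Q+e_j$.

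We repeat the last argument for these new pentagons. Since the graph of $P$ is connected, every vertex lies in a translate $Q+t\subseteq P$. The inclusion $P\subseteq Q\times\mathbb R^{d-2}$ forces $t_1=t_2=0$. Hence $P=Q\times P'$, where $P'$ is a point or satisfies $\lambda(P')\ge-\varphi/4$. The claim follows from the second statement and induction on the dimension. ∎

## 6 The Example of Hierarchical Models

Many statistical models have observables with values in $\{0,1\}$. All points of such a configuration are vertices of its convex hull, so our results apply. In this case, a lower Ricci bound is already as restrictive as non-negative curvature.

**Corollary 14.** *Let $P$ be a $0/1$ polytope with arbitrary vertex weights. The Ricci curvature of its Fisher metric is bounded below if and only if $P$ is a product of simplices.*

*Proof.* A plane projects injectively to some pair of coordinates, so it contains at most four $0/1$ points. Now apply Theorem 8 and Lemma 7(3). ∎

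Alternatively, one can combine Theorem 8 with the theorem of Kaibel and Wolff [8] that simple $0/1$ polytopes are products of simplices.

Consider random variables with state spaces $\{0,\dots,n_i-1\}$, where $n_i\ge2$, and a simplicial complex $\Gamma$ on the index set that contains all singletons. The hierarchical model of $\Gamma$ consists of the distributions $p(x)\propto\exp\sum_{S\in\Gamma}\theta_S(x_S)$ with arbitrary functions $\theta_S$. It is the exponential family of a $0/1$ polytope whose vertices correspond to the joint states.

**Corollary 15.** *If the maximal sets of $\Gamma$ are pairwise disjoint, then the hierarchical model has non-negative sectional curvature. Otherwise, its Ricci curvature is unbounded below.*

*Proof.* In the first case, the polytope is a product of simplices. In general, its dimension $d=\sum_{\emptyset\ne S\in\Gamma}\prod_{i\in S}(n_i-1)$ is the number of states whose support is a non-empty member of $\Gamma$.

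Let $y$ be a state whose support $S$ is non-empty and connected in the graph of $\Gamma$. The function
$$\sum_i\mathbf 1\big[x_i\notin\{0,y_i\}\big]+\sum_{\{i,j\}\in\Gamma,\ i,j\in S,\ i\ne j}\mathbf 1\big[\text{exactly one of }x_i,x_j\text{ is }0\big]$$
belongs to $V$, is non-negative, and vanishes exactly at $0$ and $y$. Hence $y$ is a neighbor of $0$. All non-empty members of $\Gamma$ are connected. If two maximal sets intersect, then their union is a further connected set. The vertex $0$ then has more than $d$ neighbors, and Theorem 8 applies. ∎

For example, a fully visible Boltzmann machine has Ricci curvature unbounded below as soon as one unit interacts with two others.

## 7 Conclusions

Conditional polytopes can be recognized from their Fisher metric: they are exactly the polytopes for which it is Einstein. Non-negative Ricci curvature characterizes the slightly larger class in which the rows of the stochastic matrices may have different lengths. A lower Ricci bound characterizes the equal-area polytopes, and it implies a two-sided bound on the whole curvature tensor.

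The Ricci curvature in Theorem 11 cannot be replaced by the scalar curvature. By Proposition 13, the product of the regular pentagon with $\Delta_3$ has scalar curvature at least $(3-\varphi)/2>0$. We do not know whether constant scalar curvature forces a product of simplices, and we do not claim that the constant $1/(4\varphi)$ for arbitrary weights is optimal. Our proofs also use that all points of $A$ are vertices, so they do not cover the more general point configurations of [10].

## Appendix

### A Proof of the Bounded Curvature Characterization

We prove Theorem 8 in three steps. Steps 1 and 2, together with Corollary 4, give its first statement. Step 3 gives the second. Observe that $W_{\omega'}=0$ whenever $\omega'$ is concentrated on a single basis.

*Step 1: A polygon other than a triangle has $\kappa>0$. If it is not an equal-area polygon, then $\kappa=\infty$.*

Let $u,v,w,z$ be four consecutive vertices. Choose coordinates $(x,y)$ with $v=0$, $w=(1,0)$, $u=(0,1)$ and $z=(a,b)$. Then $a,b>0$ and $a+b>1$. The number $b$ is the ratio of the areas of $vwz$ and $uvw$. After reversing the order if necessary, we have $b\le1$.

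Let $\ell=\frac{1-b}a\,x+y$. Then:
$$0=\ell(v)\le\ell(w)<1=\ell(u)=\ell(z).$$
All other vertices lie beyond the chord $uz$ and have $\ell>1$. Thus Lemma 3 applies with $h=y$, $S=\{v,w\}$ and $T=\{u,z\}$. For $X=x$ we can take $L=x$, and we obtain:
$$W_{\omega_p^\ell}(X)=q(u)q(z)\Big(a^2-(b-1)\frac{a^2-a}b\Big)=q(u)q(z)\,\frac{a(a+b-1)}b>0.$$
Lemma 2 gives $\kappa>0$. If the polygon is not an equal-area polygon, we can choose the four vertices so that $b<1$. Then $v$ is the only minimizer of $\ell$, and $\kappa=\infty$.

*Step 2: A polytope that is not simple has $\kappa=\infty$.*

We use induction on $d$. There is nothing to prove for $d\le2$.

Let $d\ge3$. We first observe that every polytope of dimension less than $d$, other than a simplex, has $\kappa>0$. If it is not simple, this follows from the induction hypothesis. If it is simple, then it has a non-triangular 2-face by Lemma 7(3), and we use Step 1 and Corollary 4.

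Place a non-simple vertex of $P$ at the origin, and consider the polyhedron:
$$\Lambda=\{\ell\text{ linear}:\ \ell(a)\ge1\text{ for all }a\in A\setminus\{0\}\}.$$
It is non-empty and contains no line. Each $\ell\in\Lambda$ is minimized on $A$ only at $0$. By Lemma 2, it suffices to find $\ell\in\Lambda$, $p$ and $X$ with $W_{\omega_p^\ell}(X)>0$. For a vertex $\ell$ of $\Lambda$, the set $S_\ell=\{a\in A:\ell(a)=1\}$ spans $\mathbb R^d$. We distinguish two cases.

*Case 1: $|S_\ell|>d$ for some vertex $\ell$ of $\Lambda$.* Then $\operatorname{conv}S_\ell$ is a $(d-1)$-dimensional polytope with vertex set $S_\ell$, and it is not a simplex. Lemma 3 applies with $h=\ell-1$, $S=S_\ell$ and $T=\{0\}$. It gives $W_{\omega_p^\ell}(X)=W_{\omega'}(X|_H)$. By the observation above, this is positive for suitable $p$ and $X$.

*Case 2: $|S_\ell|=d$ for every vertex $\ell$ of $\Lambda$.* Suppose that $\Lambda$ had only one vertex $\ell$. Then $\Lambda$ would be defined by the $d$ inequalities belonging to $S_\ell$. Passing to the recession cone, every linear function that is non-negative on $S_\ell$ would be non-negative on $A$. Hence $A\subseteq\operatorname{cone}(S_\ell)$, and $0$ would be a simple vertex. Therefore, $\Lambda$ has at least two vertices, and so it has a bounded edge.

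In the relative interior of this edge, exactly $d-1$ inequalities are tight. They belong to linearly independent vertices $a_1,\dots,a_{d-1}$. The direction of the edge is a linear function $h$ whose zero set $H$ is their span. Each endpoint has exactly one additional tight inequality, and $h$ has opposite signs at the two corresponding vertices. Put:
$$m_\pm(\ell)=\min\{\ell(a):a\in A,\ \pm h(a)>0\}.$$
At one endpoint, $m_-=1<m_+$, and at the other, $m_+=1<m_-$. Hence some interior point $\ell$ of the edge satisfies $m_+(\ell)=m_-(\ell)=:m>1$.

For this $\ell$, Lemma 3 applies with $S=\{0,a_1,\dots,a_{d-1}\}$ and $T=\{z\in A\setminus H:\ell(z)=m\}$. Indeed, every basis contains a vertex outside $H$, and $S$ consists of the $d$ vertices with the smallest values of $\ell$.

The function $h$ takes both signs on $T$. We can therefore choose $p\propto\nu e^{sh}$ so that $\mathbb E_q[h]=0$. The barycenter $\bar z$ of $q$ then lies in $H$. Write $\bar z=\sum_i\gamma_ia_i$, and note that $\sum_i\gamma_i=\ell(\bar z)=m$. For linear $X$, Lemma 3 yields:
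$$W_{\omega_p^\ell}(X)=\operatorname{var}_q(X)-\mathbb E_q[X^2-L]=L(\bar z)-X(\bar z)^2=\sum_i\gamma_iX(a_i)^2-\Big(\sum_i\gamma_iX(a_i)\Big)^2.$$

At least two of the $\gamma_i$ are positive. Otherwise, only one of them would be positive, say $\gamma_1$, and the identity
$$\gamma_1a_1=\bar z+\sum_{i\ge2}|\gamma_i|\,a_i+(m-1)\cdot0$$
would express the vertex $a_1$ as a convex combination of other vertices. So we may assume that $\gamma_1,\gamma_2>0$. Choose $X(a_1)=\gamma_2$, $X(a_2)=-\gamma_1$, and $X(a_i)=0$ for $i\ge3$. Then $W_{\omega_p^\ell}(X)=\gamma_1\gamma_2(\gamma_1+\gamma_2)>0$.

*Step 3: An equal-area polytope has bounded sectional curvature.*

All implied constants in this step depend only on $(P,\nu)$. Given $p\propto\nu e^\theta$, we use edge coordinates at a vertex that maximizes $\theta$. Then $p(a)\propto\nu(a)\prod_it_i^{a_i}$ with $0<t_i\le1$. The normalizing constant lies between $\nu(0)$ and $\sum_a\nu(a)$.

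Write $t_S=\prod_{i\in S}t_i$. By Lemma 7(1), a moment of order at most three that involves exactly the coordinates in $S$ is $O(t_S)$. Cumulants are sums of products of moments, so:
$$g_{ij}=O(t_{\{i,j\}}),\qquad C_{ijk}=O(t_{\{i,j,k\}}).$$
On the other hand, for some constant $\varepsilon>0$:
$$\operatorname{var}_p\Big(\sum_iu_ix_i\Big)\ge\sum_ip(0)p(e_i)u_i^2\ge\varepsilon\sum_it_iu_i^2.\tag{5}$$
In particular, $\det g\ge\varepsilon^d\prod_it_i$.

Consider the minor of $g$ obtained by deleting row $m$ and column $n$. The entries of row $i$ are $O(t_i)$. If $m\ne n$, then column $m$ is still present, and its entries are $O(t_it_m)$. Cramer's rule gives:
$$g^{mm}=O(1/t_m),\qquad g^{mn}=O(1)\quad\text{for }m\ne n.$$

We claim that $R_{ijkl}=O(\sqrt{t_it_jt_kt_l})$. We may assume that $i\ne j$ and $k\ne l$. By Equation (1), it suffices to bound $g^{mn}C_{ikm}C_{jln}$. For $m\ne n$, the bound follows from $t_{\{i,k\}}\le\sqrt{t_it_k}$. For $m=n$, the term is:
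$$O\big(t_m\cdot t_{\{i,k\}\setminus\{m\}}\cdot t_{\{j,l\}\setminus\{m\}}\big).$$
The last two factors account for those of the indices $i,j,k,l$ that differ from $m$. At most two of the four indices equal $m$, and the factor $t_m$ accounts for them. This proves the claim.

By Equation (5), the components of a unit vector satisfy $u_i=O(t_i^{-1/2})$. Hence the sectional curvatures are bounded. ∎

### B The Curvature of the Regular Pentagon

*Proof of Proposition 13.* We use coordinates $(x,y)$ in which the vertices are:
$$v_0=(0,0),\quad v_1=(1,0),\quad v_2=(\varphi,1),\quad v_3=(1,\varphi),\quad v_4=(0,1).$$

*Step 1: A formula for the curvature.* For a set $S$ of four vertices, let $\delta_S(f)$ be the determinant of the functions $1,x,y,f$ on $S$. Let $D=\det g$, which is the Gram determinant of $1,x,y$ in $L^2(p)$. The Cauchy–Binet formula gives:
$$D\,\langle f_1^\perp,f_2^\perp\rangle=\sum_{|S|=4}\delta_S(f_1)\delta_S(f_2)\prod_{a\in S}p(a).$$
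The expression $\delta_S(xy)^2-\delta_S(x^2)\delta_S(y^2)$ is invariant under area-preserving affine maps, so it is the same for all five sets $S$. For $S=A\setminus\{v_3\}$, it equals $\varphi^2$. By Equation (2), the Gaussian curvature $K$ satisfies:
$$1-4K=\varphi^2\,\frac{Z^2N}{D^2},\qquad Z=\sum_ap(a),\qquad N=\sum_{|S|=4}\prod_{a\in S}p(a).$$
Here $D$ is the sum of $\prod_{a\in B}p(a)$ over all triples $B$, with coefficient $1$ for consecutive triples and $\varphi^2$ for the others. The right-hand side is homogeneous of degree zero, so we may use unnormalized $p$. We have to show that $Z\sqrt N\le D$.

*Step 2: Parametrization.* Up to a common factor, the values of $p$ at $v_0,\dots,v_4$ are:
$$e^s,\quad e^{-s},\quad te^{-\varphi s},\quad t^\varphi,\quad te^{\varphi s}.$$
By symmetry, we may assume that $p(v_0)\ge p(v_1)\ge p(v_4)$. This means that $s\ge0$ and $0<t\le e^{-\varphi^2s}$. Put $u=2\cosh s$, $w=2\cosh(\varphi s)$ and $\eta=t^{1/\varphi}$. Then $t^\varphi=\eta t$, and:
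$$Z=u+t(w+\eta),\qquad\rho^2:=N/t^2=1+\eta w+\eta tu,$$
$$D/t=w+\varphi^2\eta+\varphi^2tu+\eta t\big(uw+2\varphi\cosh(s/\varphi)\big)+\eta t^2.$$
It therefore suffices to prove:
$$\rho u+t\rho(w+\eta)\le(w+\varphi^2\eta)+t(\varphi^2u+\eta uw+2\varphi\eta).\tag{6}$$
The constraint on $t$ gives $\eta\le e^{-\varphi s}\le1$ and $t\le\eta e^{-s}$. Consequently:
$$\eta w\le1+\eta^2\le2,\qquad tu\le2\eta,\qquad\rho^2\le1+\eta w+2\eta^2\le2+3\eta^2.\tag{7}$$

*Step 3: The case $w\ge2u$.* Since $w\le e^su$, we have $e^s\ge2$. Thus $u\ge5/2$, $w\ge5$, $\eta\le1/4$ and $t\le\eta/2$. By Equation (7), $\rho\le3/2$ and $t(w+\eta)\le(1+2\eta^2)/2\le u/3$. The left-hand side of Equation (6) is therefore at most $2u\le w$.

*Step 4: The case $w\le2u$.* Put $\epsilon=u^2-4\ge0$. The inequality $\sinh(\varphi s)\ge\varphi\sinh s$ gives $w^2-4\ge\varphi^2\epsilon$. With Equation (7), it follows that:
$$\varphi^2\eta^2\epsilon\le\eta^2w^2-4\eta^2\le\eta w(1+\eta^2)-4\eta^2\le\eta w-2\eta^2.$$
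Using $4+2\epsilon\le w^2$ and $3/\varphi^2<6/5$, we obtain:
$$\rho^2u^2\le4(1+\eta w+2\eta^2)+\epsilon(2+3\eta^2)\le w^2+\tfrac{26}5\eta w+\tfrac{28}5\eta^2\le(w+\varphi^2\eta)^2.$$
Hence $\rho u\le w+\varphi^2\eta$.

Next, $w\ge2$ and $\eta\le1$ give:
$$\big(\tfrac54+\tfrac12\eta w\big)^2\ge1+\eta w+\eta^2+\big(\tfrac9{16}+\tfrac12\eta\big)\ge1+\eta w+2\eta^2\ge\rho^2.$$
Since $w\le2u$ and $\rho\le\sqrt5$, this yields:
$$\rho(w+\eta)\le\tfrac52u+\eta uw+\sqrt5\,\eta\le\varphi^2u+\eta uw+2\varphi\eta.$$
The two estimates together prove Equation (6). Hence $1-4K\le\varphi^2$, that is, $K\ge-\varphi/4$. ∎
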